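\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cD{{\mathcal D}}
\def\cH{{\mathcal H}}
\def\bbC{{\mathbb C}}
\def\bbR{{\mathbb R}}
\def\bbT{{\mathbb T}}
\def\bbZ{{\mathbb Z}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\dist{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Lebesgue-type inequalities for greedy recovery with the oversampled
Fourier dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Weak Orthogonal Matching Pursuit (WOMP) with the oversampled Fourier
dictionary, the highly coherent dictionary of OFDM channel estimation. The clean
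signal is a sum of $K$ exponentials on a band of $N$ points. Its frequencies may be
off the grid and arbitrarily close, and its coefficients are arbitrary. We ask how
many iterations are needed to reach the error of best $K$-term approximation, up to
a constant factor and an additive term $\e\|f\|$. The answer is decided at the two
edges of the band.

With the standard inner product and fixed $\e$ the right order is $K^2$. Even
without noise, every realization of the algorithm may need
$K^{4/3}(\ln K)^{-2/3}$ iterations to halve the residual, and a weak realization
may need $\e^{-2}$ iterations on a single dictionary element.

Our main result is that a fixed taper on an arbitrarily small fraction of the band
removes these obstacles. After $O(K\ln^3(N/\e))$ iterations the unmodified WOMP
satisfies a Lebesgue-type inequality on the rest of the band, with a constant close
to $1$. If the taper is slowly moved inwards, then $K\operatorname{polylog}(N/\e)$
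random pilots suffice. The key fact is that, for our taper, the correlation of two
exponentials stays exponentially small after any set of exponentials is
projected out.
\end{abstract}

\section{Introduction}
\label{In}

This paper is about greedy recovery with a dictionary whose coherence is close
to $1$. We first describe the problem and the setting, and then formulate and
discuss the results. Further comments on earlier work are given in
Section~\ref{Disc}.

{\bf Motivation. The channel estimation problem.}
The frequency response of a wireless channel with $K$ paths is a sum of $K$
exponentials. It is commonly estimated by the Orthogonal Matching Pursuit (OMP)
with an oversampled Fourier dictionary. With this application in mind, Makurin,
Malykhin, Ryutin and Temlyakov \cite{MMRT} proved two theorems. The first one,
which builds on \cite{Z}, \cite{LT}, \cite{DT}, is a Lebesgue-type inequality. It
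holds for all signals, and uses $O(K)$ iterations and a nearly linear number of
random samples. It requires a RIP-type property, which oversampling destroys. The
second one allows high coherence, but the clean signal must be built from an
incoherent subdictionary. In the application this means separated delays lying
exactly on the grid, and $CK^2\log N$ pilots. We ask whether the conclusion of the
first theorem holds for the dictionary of the second one.

{\bf General setting. The dictionary.}
Let $\Omega:=\{0,\dots,N-1\}$, $N\ge8$, let $\mu$ be the uniform probability measure
on $\Omega$, and let $\|\cdot\|$ be the norm of $L_2(\Omega,\mu)$. For
$x\in\bbT:=\bbR/\bbZ$ we write $|x|$ for the distance to $0$ and put
$e_x(n):=e^{2\pi inx}$. Define
$$
\cD_\rho:=\{e_{j/(\rho N)}:\ 0\le j<\rho N\},\quad \rho=1,2,\dots,\qquad
\cD_\infty:=\{e_x:\ x\in\bbT\}.
$$
Each of these dictionaries contains the orthonormal basis $\cD_1$.

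{\bf General setting. The clean signal and the noise.}
Let $\Sigma_K(\cD)$ be the set of linear combinations of at most $K$ elements of
$\cD$. We compare the algorithm with
$$
\sigma_K(f):=\inf_{h\in\Sigma_K(\cD_\infty)}\|f-h\|.
$$
A subscript indicates that another norm is used. Thus nothing is assumed about the
delays, their separation, the coefficients or the noise.

{\bf General setting. The taper.}
Let $t\in(0,1]$ be the weakness parameter of the algorithm, $\e\in(0,1]$ the
accuracy, and $\eta\in(0,1/4]$ the relative width of the guard zones. Put
$$
L:=\lceil\ln(N/(t\e))\rceil,\qquad a:=AL^2/N,\qquad b:=\eta N/8,
$$
where $A=A(\eta)$ is a sufficiently large constant. The taper with edge position
$s$ is
\begin{equation}\label{taper}
\omega_s(n):=\left(1+e^{a(s-n)}+e^{a(s-(N-1-n))}\right)^{-1},\qquad 6b\le s\le7b.
\end{equation}
It is practically equal to $1$ on the inner band
$$
\Omega^\eta:=\{n\in\Omega:\ \min(n,N-1-n)\ge\eta N\}.
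$$
We write $\|f\|_{\Omega^\eta}:=\|f\mathbf 1_{\Omega^\eta}\|$. The letters $C,c$ denote
positive absolute constants, and $C_\eta$, $C_\rho$, $c_\rho$ depend only on the
subscript.

The following theorem is our main result. The algorithms are defined in
Section~\ref{algor}.

\begin{Theorem}\label{T1}
Let $\rho\in\{2,3,\dots,\infty\}$. Apply the WOMP with weakness parameter $t$ and
dictionary $\cD_\rho$ to any $f\in\bbC^\Omega$ in the space
$L_2(\Omega,\omega_{6b}\,d\mu)$. Then for every realization, every $K\ge1$ and every
$M\ge C_\eta KL^3$ the residuals satisfy
$$
\min_{k\le M}\|f_k\|_{\Omega^\eta}\le
\left(1+\frac{C_\eta KL^3}{t^2M}\right)\sigma_K(f)+\e\|f\|.
$$
\end{Theorem}

The algorithm here is the ordinary one, with no band exclusion, local optimization
or pruning. The weight does not depend on $f$ or $K$. The bound does not depend on
$\rho$, although the coherence of $\cD_\rho$ tends to $1$. Some additive term is
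unavoidable, because an exponential off the grid is not a combination of fewer than
$N$ exponentials on the grid.

We now turn to recovery from pilots $\xi^1,\dots,\xi^m\in\Omega$. As in \cite{MMRT},
let $\mu_m:=\frac1m\sum_j\delta_{\xi^j}$ and $\mu_\xi:=(\mu+\mu_m)/2$.

\begin{Theorem}\label{T2}
Let $\rho\in\{2,3,\dots,\infty\}$, and let $\xi^1,\dots,\xi^m$ be independent and
uniformly distributed on $\Omega$, where $C_\eta t^{-2}KL^{12}\le m\le N$. With
probability at least $1-1/N$ the following holds for all $f\in\bbC^\Omega$. Every
realization of the WOMP with a moving taper, which uses only the values $f(\xi^j)$,
returns after at most $C_\eta t^{-2}KL^4$ iterations an approximant $G$ with
$$
\|f-G\|_{\Omega^\eta}\le C\sigma_K(f)_{L_2(\Omega,\mu_\xi)}+\e\|f\|_{L_2(\Omega,\mu_\xi)}.
$$
\end{Theorem}

This is the counterpart of \cite[Theorem 1.1]{MMRT} for the oversampled Fourier
dictionary. The last theorem shows that the taper is essential.

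\begin{Theorem}\label{T3}
Let $\rho\ge2$ be an integer. Consider the WOMP with dictionary $\cD_\rho$ in the
unweighted space $L_2(\Omega,\mu)$.
\begin{itemize}
\item[(i)] For all $f$, $K$, $M$ and every realization,
$$
\|f_M\|\le\sigma_K(f)+Ct^{-1}KM^{-1/2}\|f\|.
$$
\item[(ii)] Let $t=1$, $1\le M\le c_\rho K^2$ and $N\ge K^2\ln K$. There are $f\neq0$
and $h\in\Sigma_K(\cD_\rho)$ such that
$$
\|f-h\|\le C_\rho M^{1/2}K^{-1}\|f\|,\qquad \|f_M\|\ge\|f\|/2.
$$
\item[(iii)] There is an absolute constant $t_0>0$ such that for $t\le t_0$ some
$f\in\cD_\rho$ has a realization with $\|f_M\|\ge cM^{-1/2}$ for all $1\le M\le N/8$.
\item[(iv)] There is a nonzero $f\in\Sigma_K(\cD_\rho)$ with $K\le C\sqrt N$ such that
for every $t$ and every realization
$$
\|f_M\|\ge\|f\|/2\quad\text{whenever}\quad M\le c\,(N/\ln(N/t))^{2/3}.
$$
\end{itemize}
\end{Theorem}

By (i) and (ii), for any fixed $C_1\ge1$ the untapered OMP needs exactly the order
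$K^2$ of iterations to guarantee $\|f_M\|\le C_1\sigma_K(f)+\|f\|/4$ for all $f$ and
$N$. So \cite[Theorem 1.1]{MMRT} does not extend to $\cD_\rho$ as it stands, even if
all $N$ values are known. By (iii), the rate $M^{-1/2}$ in (i) is sharp for small
$t$ already when $K=1$. By (iv), a superlinear number of iterations is needed even
for clean signals on the grid.

\section{Definitions of greedy algorithms}
\label{algor}

Let $\cH=L_2(\Omega,\omega\,d\nu)$, where $\nu$ is a probability measure and
$0<\omega\le1$. All the $e_x$ have the same norm in $\cH$, which is at most $1$. Put
$\|g\|_\cD:=\sup_{e\in\cD_\rho}|\<g,e\>_\cH|$ and
$E(\Lambda):=\operatorname{span}\{e_\lambda:\lambda\in\Lambda\}$.

{\bf Weak Orthogonal Matching Pursuit (WOMP).} Start with $f_0:=f$ and
$\Lambda_0:=\emptyset$. As long as $\|f_k\|_\cD>0$, do the following.

(1) Choose any $e_{\lambda_{k+1}}\in\cD_\rho$ with
$|\<f_k,e_{\lambda_{k+1}}\>_\cH|\ge t\|f_k\|_\cD$, and put
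$\Lambda_{k+1}:=\Lambda_k\cup\{\lambda_{k+1}\}$.

(2) Let $G_{k+1}$ be the orthogonal projection of $f$ onto $E(\Lambda_{k+1})$ in
$\cH$, and put $f_{k+1}:=f-G_{k+1}$.

The case $t=1$ is the OMP. If the algorithm stops, all later residuals are equal to
the last one. The selected elements are linearly independent in $\cH$, so $G_k$ is
well defined on all of $\Omega$.

{\bf WOMP with a moving taper.} There are stages $p=0,1,\dots,5L$. At stage $p$ we
continue the WOMP in the space $L_2(\Omega,\omega_{s_p}d\mu_m)$, where
$s_p:=6b+pb/(5L)$. The elements selected earlier are kept, and the projection is
recomputed in the new space. A stage ends after
$M_0:=\lceil C_\eta t^{-2}KL^3\rceil$ iterations, or earlier if
$\|f_k\|_\cD\le e^{-5L}\|f\|_{L_2(\Omega,\mu_m)}$. The output $G$ is the last
approximant.

\begin{Lemma}\label{basic}
Let $\rho\ge2$. Then $\sup_x|\<g,e_x\>_\cH|\le2\|g\|_\cD$ for all $g$. At every
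iteration of the WOMP we have
\begin{gather}
|\lambda_{k+1}-\lambda|\ge t/(2\pi N),\qquad\lambda\in\Lambda_k,\label{sep}\\
\dist_\cH(e_{\lambda_{k+1}},E(\Lambda_k))\ge t\|f_k\|_\cD/\|f_k\|_\cH,\label{new}\\
\|f_{k+1}\|_\cH^2\le\|f_k\|_\cH^2-t^2\|f_k\|_\cD^2.\label{gain}
\end{gather}
\end{Lemma}

\begin{proof}
The function $F(x):=e^{\pi i(N-1)x}\<g,e_x\>_\cH$ has exponential type less than
$\pi N$. By Bernstein's inequality $|F^{(j)}|\le(\pi N)^j\sup|F|$. There is a grid
point within $1/(4N)$ of a point of maximum of $|F|$, and Taylor's formula gives
$|F|\ge(1-\pi^2/32)\sup|F|$ there. This proves the first claim. For $g=f_k$ the
function $F$ vanishes on $\Lambda_k$ and $|F(\lambda_{k+1})|\ge(t/2)\sup|F|$, which
gives (\ref{sep}). The last two inequalities follow from $f_k\perp E(\Lambda_k)$.
\end{proof}

\section{Performance of the WOMP with a taper}
\label{Perf}

The plan is as follows. We attach to the clean signal a small set of frequencies,
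and show that outside this set its residual has negligible correlations at all
iterations. The algorithm can choose only few frequencies inside the set. When it
chooses one outside, it is following the noise, so the work is already done.

Throughout this section we assume that $N\ge C_\eta L^3$ with a large constant. In
particular, $N$ is large and $a\le1$. In Theorem~\ref{T2} this follows from the
hypothesis. In Theorem~\ref{T1} we otherwise have $M\ge N$, and then $f_M=0$.

Put $d(n):=\min(n,N-1-n)$ and $\Omega(j):=\{n\in\Omega:d(n)\ge jb\}$, so that
$\Omega^\eta=\Omega(8)$. Formula (\ref{taper}) defines $\omega=\omega_s$ on all of
$\bbR$, and
\begin{equation}\label{om}
\tfrac13\min(1,e^{a(d-s)})\le\omega\le\min(1,e^{a(d-s)}),\qquad
1-\omega\le2e^{a(s-d)}.
\end{equation}
The inner product and the norm of $L_2(\Omega,\omega\,d\mu)$ carry the subscript
$\omega$.

\subsection{Locality of orthogonal projections}

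We first work on $\bbZ$, with
$\<u,v\>_\bbZ:=\frac1N\sum_{n\in\bbZ}\omega(n)u(n)\overline{v(n)}$. The important
feature of the next lemma is that $\Lambda$ is arbitrary. No condition number appears.

\begin{Lemma}\label{local}
Let $\Lambda\subset\bbT$ be finite, and let $r_x$ be the component of $e_x$
orthogonal to $E(\Lambda)$ with respect to $\<\cdot,\cdot\>_\bbZ$. Then
$$
|\<r_x,r_y\>_\bbZ|\le6e^{-|x-y|/a}\|r_x\|_\bbZ\|r_y\|_\bbZ,\qquad x,y\in\bbT.
$$
\end{Lemma}

\begin{proof}
For $\|r\|_\bbZ<\infty$ consider the $1$-periodic function
$$
F_r(z):=\frac1N\sum_{n\in\bbZ}\omega(n)r(n)e^{-2\pi inz},\qquad
|\operatorname{Im}z|\le a/(4\pi).
$$
On the boundary lines the series converges in $L_2$. For real $x$ we have
$F_r(x)=\<r,e_x\>_\bbZ$. The function $1/\omega(n)$ is a combination of $1$,
$e^{an}$, $e^{-an}$ with positive coefficients. Hence, by Parseval's identity,
$$
\<r,r'\>_\bbZ=\int F_r\overline{F_{r'}}\,d\kappa,
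$$
where $\kappa$ is a positive combination of the Lebesgue measures on one period of
the three lines $\operatorname{Im}z=0,\pm a/(4\pi)$.

Let $\phi$ be $1$-periodic and analytic in a neighborhood of the closed strip. Its
Fourier coefficients are summable with the weight $e^{a|j|/2}$, and
$\omega(n)/\omega(n+j)\le e^{a|j|}$. Therefore $\phi F_{r_x}=F_{r'}$ for some $r'$ of
finite norm. This function vanishes on $\Lambda$, so $r'\perp E(\Lambda)$ and
\begin{equation}\label{repr}
\int\phi|F_{r_x}|^2d\kappa=\<r',r_x\>_\bbZ=\<r',e_x\>_\bbZ=\phi(x)\|r_x\|_\bbZ^2.
\end{equation}

Take $\phi:=\exp(\psi/a)$ with $\psi(z):=(a^2+\sin^2\pi(z-x))^{1/2}$. In the strip
$|\operatorname{Im}\sin\pi(z-x)|\le\sinh(a/4)\le a/2$, and so
$$
\operatorname{Re}(a^2+\sin^2\pi(z-x))\ge|\sin\pi(z-x)|^2+a^2/2.
$$
Thus $\psi$ is analytic there and $|\psi'|\le\pi\cosh(1/4)\le4$. It follows that
$|\psi(z)-\psi(\operatorname{Re}z)|\le a/\pi$, and
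$$
\operatorname{Re}\phi(z)\ge e^{-1/\pi}\cos(1/\pi)\,e^{\psi(\operatorname{Re}z)/a}
\ge\tfrac12e^{2|\operatorname{Re}z-x|/a}.
$$
Since $\phi(x)=e$, the real part of (\ref{repr}) gives
$$
\int e^{2|\operatorname{Re}z-x|/a}|F_{r_x}|^2d\kappa\le6\|r_x\|_\bbZ^2.
$$
The same holds for $y$. It remains to use
$|x-y|\le|\operatorname{Re}z-x|+|\operatorname{Re}z-y|$ and the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Frequencies that a greedy algorithm can select}

To return from $\bbZ$ to $\Omega$ we must know that the elements of $E(\Lambda)$ are
not huge outside the band. We show that the greedy choice guarantees this.

\begin{Definition}\label{adm}
A sequence $\Lambda=(\lambda_1,\dots,\lambda_k)$ is called admissible if it is
$t/(2\pi N)$-separated and, for some probability measure $\nu$ on $\Omega$, each
$e_{\lambda_j}$ is at distance at least $e^{-6L}$ from the span of its predecessors in
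$L_2(\Omega,\omega_{6b}\,d\nu)$.
\end{Definition}

\begin{Lemma}\label{dens}
There is $l_0\le C_\eta L$ such that every admissible $\Lambda$ has at most
$(1-\eta/2)l$ points in any arc of length $l/N$, $l\ge l_0$. Moreover, for
$v=\sum_{\lambda\in\Lambda}c_\lambda e_\lambda$,
\begin{equation}\label{coef0}
\sum_\lambda|c_\lambda|\le e^{C_\eta L^2}\max_{n\in\Omega(1)}|v(n)|.
\end{equation}
The constants do not depend on $A$, provided that $A$ is large enough.
\end{Lemma}

\begin{proof}
Let $\chi$ be the convolution of the indicator of $J:=[4b,N-1-4b]$ with the
probability density proportional to $(\sin(\pi u/b)/u)^{2p}$. Its Fourier transform
is supported in $[-p/b,p/b]$, and $1-\chi\le C2^{-p}$ on $\Omega(5)$. Put
$P:=(1-\eta)N$. Since $P>|J|$, we have $\sum_j\chi(u+jP)\le1$ for all $u$. Hence
$$
g_x(u):=\sum_{j\in\bbZ}\chi(u+jP)e^{2\pi ix(u+jP)},\qquad x\in\bbR,
$$
satisfies $|g_x-e_x|\le2(1-\chi)$ on $\Omega$. Outside $\Omega(5)$ we have
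$\omega_{6b}\le e^{-ab}$, and $ab=A\eta L^2/8$. So for large $A$ and a suitable
$p\le C_\eta L$,
$$
\omega_{6b}^{1/2}|g_x-e_x|\le\gamma:=e^{-28L/\eta}\quad\text{on }\Omega.
$$
By the Poisson summation formula, $g_x$ is a combination of the $e_{j/P}$ with
$|j/P-x|\le p/b$. When $x$ runs over an interval of length $l/N$, all $g_x$ therefore
lie in one space of dimension $n'\le(1-\eta)l+16p/\eta+1$.

Suppose that the corresponding arc contains $n>n'$ points of $\Lambda$. Their
exponentials are linearly independent, so $n\le N$. In the space from
Definition~\ref{adm} they span a parallelepiped of volume at least $e^{-6Ln}$. On the
other hand, all singular values of this system are at most $\sqrt n\le e^L$, and all
but $n'$ of them are at most $e^L\gamma$. Thus $e^{-6Ln}\le e^{Ln}\gamma^{n-n'}$, that
is, $n\le n'/(1-\eta/4)$. This gives the first claim.

Now divide $\bbT$ into equal arcs of length $l/N$ with $l_0\le l\le2l_0$, and put
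$n_0:=\lfloor(1-\eta/2)l\rfloor$. Add points to $\Lambda$ one at a time, keeping the
separation $t/(2\pi N)$, until each arc has exactly $n_0$ points. This is possible
because the forbidden part of an arc has length at most $3n_0/(\pi N)<l/N$. The
resulting set $Z$ has at most $N-4b\le|\Omega(1)|$ points.

The function $u(y):=\ln\max(|e^{2\pi iy}-1|,t/(2N))$ has variation at most $CL$ on
$\bbT$, and $0\le\int_\bbT u\le1/N$. Comparing the sum with the integral on each arc,
we get $|\sum_{\zeta\in Z}u(x-\zeta)|\le C_\eta L^2$ for all $x$. Hence for
$\lambda\in\Lambda$ the polynomial
$$
\Pi_\lambda(x):=\prod_{\zeta\in Z\setminus\{\lambda\}}(e^{2\pi ix}-e^{2\pi i\zeta})
=\sum_{0\le j<|Z|}\pi_je^{2\pi ijx}
$$
satisfies $\sup|\Pi_\lambda|\le e^{C_\eta L^2}$ and
$|\Pi_\lambda(\lambda)|\ge e^{-C_\eta L^2}$. With $n_1:=\min\Omega(1)$ we have
$\sum_j\pi_jv(n_1+j)=c_\lambda e_\lambda(n_1)\Pi_\lambda(\lambda)$, and (\ref{coef0})
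follows.
\end{proof}

By (\ref{om}), $\max_{\Omega(1)}|v|\le\sqrt{3N}e^{a(s-b)/2}\|v\|_\omega$. We now fix $A$
so large that (\ref{coef0}) implies
\begin{equation}\label{coef}
\sum_\lambda|c_\lambda|\le e^{as/2-20L}\|v\|_\omega,\qquad v\in E(\Lambda),
\end{equation}
and that $ab\ge40L$. Denote by $Q_\Lambda$ the orthogonal projection of
$L_2(\Omega,\omega\,d\mu)$ onto $E(\Lambda)^\perp$.

\begin{Lemma}\label{local2}
For admissible $\Lambda$ we have
$|\<Q_\Lambda e_x,e_y\>_\omega|\le24e^{-|x-y|/a}+e^{-20L}$.
\end{Lemma}

\begin{proof}
Let $\|\cdot\|_{\rm out}$ be the part of $\|\cdot\|_\bbZ$ that comes from
$\bbZ\setminus\Omega$. By (\ref{om}), $\|e_x\|_{\rm out}\le e^{-as/2}\le e^{-20L}$, and
so $\|e_x\|_\bbZ\le2$. By (\ref{coef}), $\|v\|_{\rm out}\le e^{-20L}\|v\|_\omega$ for
$v\in E(\Lambda)$. Consequently $\|r_x\|_{\rm out}\le3e^{-20L}$. Since
$\<r_x,v\>_\bbZ=0$, we get $|\<r_x,v\>_\omega|\le3e^{-40L}\|v\|_\omega$ for
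$v\in E(\Lambda)$. This means that $\|r_x-Q_\Lambda e_x\|_\omega\le3e^{-40L}$. Thus
$\<Q_\Lambda e_x,e_y\>_\omega$ differs from $\<r_x,e_y\>_\bbZ=\<r_x,r_y\>_\bbZ$ by at
most $6e^{-40L}$, and we apply Lemma~\ref{local}.
\end{proof}

\subsection{Arbitrary delays. Proof of Theorem \ref{T1}}

When delays are close, the coefficients of a clean signal may be arbitrarily large
compared with its norm. We get around this with the Christoffel filter of Ostrovskii
\cite[Proposition 2.1]{Ost}, raised to a power.

\begin{Proposition}\label{key}
Let $h\in\Sigma_K(\cD_\infty)$. There is a union $S$ of at most $CK$ arcs of length at
most $C_\eta L^3/N$ with the following properties.
\begin{itemize}
\item[(a)] There is $\tilde h=\int_S\varphi(x)e_x\,dx$ with
$\int_S|\varphi|\le\sqrt N\|h\|$ such that
$\omega_{6b}^{1/2}|h-\tilde h|\le e^{-12L}\|h\|$ on $\Omega$.
\item[(b)] For all $s\in[6b,7b]$, all admissible $\Lambda$ and all $y\notin S$,
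$$
|\<Q_\Lambda h,e_y\>_\omega|\le e^{-10L}\|h\|.
$$
\item[(c)] The set $S$ contains at most $K':=C_\eta KL^3$ points of the form $j/N$,
and at most $K'$ points of any admissible sequence.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $x_1,\dots,x_K$ be the frequencies of $h$ and $q:=\lfloor b/(20L)\rfloor$.
Restrict the exponentials to $\{0,\dots,q-1\}$, and let $\Pi$ be the orthogonal
projection of $\bbC^q$ onto the span of the $e_{x_j}$. Then
$T(x):=q^{-1}\|\Pi e_x\|_{\ell_2}^2$ is a trigonometric polynomial of degree less than
$q$, and
$$
0\le T\le1,\qquad T(x_j)=1,\qquad \int_\bbT T=q^{-1}\operatorname{tr}\Pi\le K/q.
$$
Put $S_0:=\{T\ge1/2\}$. By Bernstein's inequality, $T\ge1/4$ within $1/(8\pi q)$ of
$S_0$. So a maximal $1/q$-separated subset of $S_0$ has at most $CK$ points. Let $S$
be the union of the arcs of radius $1/q+20aL$ centered at these points. Then (c)
follows from Lemma~\ref{dens}.

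Write $T^{20L}(x)=\sum_{|j|\le b}\tau_je_x(j)$ and
$\Phi(x):=\sum_{n\in\Omega}h(n)e_{-x}(n)$. Then $\int_\bbT|\Phi|\le\sqrt N\|h\|$. Since
$T(x_j)=1$, for $n\in\Omega(1)$ we have
$$
h(n)=\sum_j\tau_jh(n+j)=\int_\bbT\Phi(x)T^{20L}(x)e_x(n)\,dx.
$$
Take $\varphi:=\Phi T^{20L}\mathbf 1_{S_0}$. On $\Omega(1)$ we get
$|h-\tilde h|\le2^{-20L}\sqrt N\|h\|$. On the rest of $\Omega$ we have
$|h-\tilde h|\le2\sqrt N\|h\|$ and $\omega_{6b}\le e^{-5ab}$. This proves (a).

A point $y\notin S$ is at distance at least $20aL$ from $S_0$. By (a) and
Lemma~\ref{local2},
$|\<Q_\Lambda h,e_y\>_\omega|\le(25\sqrt Ne^{-20L}+e^{-12L})\|h\|$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\omega=\omega_{6b}$ and $\|f\|=1$. Take any $h\in\Sigma_K(\cD_\infty)$ such that
$w:=f-h$ has $\|w\|\le1$, and let $S$, $K'$ be as in Proposition~\ref{key}. We may
assume that $M\ge2K'$. By (\ref{om}) and $\|f_k\|_\omega\le1$,
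\begin{equation}\label{pars}
\|f_k\|_{\Omega^\eta}\le\|\omega f_k\|+\e/2,\qquad
\|\omega f_k\|^2=\sum_{j=0}^{N-1}|\<f_k,e_{j/N}\>_\omega|^2.
\end{equation}
So we are done if $\|f_k\|_\cD\le e^{-5L}$ for some $k<M$. Otherwise (\ref{sep}) and
(\ref{new}) show that $\Lambda_1,\dots,\Lambda_M$ are admissible. By
Proposition~\ref{key}(c), at least $M/2$ of the selected frequencies lie outside $S$.

Write $Q_k:=Q_{\Lambda_k}$, so that $f_k=Q_kh+Q_kw$. The vectors
$Q_ke_{\lambda_{k+1}}$ are orthogonal and have norms at most $1$. Therefore
$$
\sum_{k<M}|\<Q_kw,e_{\lambda_{k+1}}\>_\omega|^2\le\|w\|^2.
$$
Choose $k$ such that $\lambda_{k+1}\notin S$ and the $k$-th term is at most
$2\|w\|^2/M$. By the greedy rule and Proposition~\ref{key}(b),
$$
t\|f_k\|_\cD\le|\<f_k,e_{\lambda_{k+1}}\>_\omega|\le(2/M)^{1/2}\|w\|+2e^{-10L}.
$$
We use this bound for the at most $K'$ terms in (\ref{pars}) with $j/N\in S$. For the
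other terms we use
$$
|\<f_k,e_{j/N}\>_\omega|\le|\<Q_kw,e_{j/N}\>_\omega|+2e^{-10L}
$$
together with $\|\omega Q_kw\|\le\|Q_kw\|_\omega\le\|w\|$. The triangle inequality gives
$$
\|\omega f_k\|\le\left(1+\frac{2K'}{t^2M}\right)^{1/2}\|w\|+2t^{-1}\sqrt Ne^{-10L}.
$$
The last term is at most $\e/2$. It remains to take the infimum over $h$.
\end{proof}

\subsection{Sampling recovery. Proof of Theorem \ref{T2}}

Sampling perturbs all inner products by a small relative amount, so exact locality
is lost. What survives is that each stage either reduces the residual or pushes it
under the slopes of the taper. In the second case, moving the taper reduces it.

We need discretization only for the orthonormal system $\cD_1$. The following known
result is a special case of \cite[Theorem 3.3]{MMRT}.

\begin{Theorem}[\cite{RV}, \cite{DT}]\label{RIP}
Let $0<\delta\le1/2$, $1\le D\le N$ and $m\ge C(\delta)D\ln^4N$. With probability at
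least $1-1/N$, all $u\in\Sigma_D(\cD_1)$ satisfy
$\big|\|u\|_{L_2(\Omega,\mu_m)}^2-\|u\|^2\big|\le\delta\|u\|^2$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\delta$ be a small absolute constant, fixed below. Choose the constant in the
definition of the algorithm so that $M_0\ge K'/(\delta t)^2$. We work on the event of
Theorem~\ref{RIP} with $D=\lceil C_\eta t^{-2}KL^8\rceil$.

Let $\|f\|_{L_2(\mu_\xi)}=1$ and $f=h+w$, where $h\in\Sigma_K(\cD_\infty)$ and
$\|w\|_{L_2(\mu_\xi)}\le1$. Then $\|h\|\le3$. Put
$\sigma:=\sqrt2\|w\|_{L_2(\mu_\xi)}+e^{-3L}$. This bounds the norm of $w$ both in
$L_2(\mu)$ and in $L_2(\mu_m)$. By (\ref{sep}), (\ref{new}), the stopping rule and the
inequality $\omega_s\le\omega_{6b}$, the selected sequence $\Lambda$ is always
admissible. Fix a stage $p$, let $s=s_p$, $\omega=\omega_s$, and denote by
$[\cdot,\cdot]$ and $[\cdot]$ the inner product and the norm of
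$L_2(\Omega,\omega\,d\mu_m)$.

{\it Discretization.} The function $\omega^{1/2}$ is analytic for
$|\operatorname{Im}u|\le1/a$, and its modulus there is at most
$C\omega^{1/2}(\operatorname{Re}u)$. So its Fourier transform at $y\in\bbR$ is at most
$CNe^{-2\pi|y|/a}$ in modulus. By (\ref{om}), the $N$-periodization of
$\omega^{1/2}(u)e^{2\pi ixu}$ differs from $\omega^{1/2}e_x$ by at most $3e^{-as/2}$ on
$\Omega$. We truncate its Fourier series and conclude that $\omega^{1/2}e_x$ is
uniformly within $4e^{-as/2}$ of a combination of the $e_{j/N}$ with
$|j/N-x|\le a^2N$.

Let $V$ be the span of the $e_{j/N}$ with $j/N$ within $a^2N$ of $S\cup\Lambda$. Then
$\dim V\le C_\eta L^4(K+|\Lambda|)\le D$. Consider functions $u$ of three kinds:
$u\in E(\Lambda)$; $u\in h+E(\Lambda)$; and combinations of the $e_{j/N}$, $j/N\in S$,
with $\|u\|\le3$. By (\ref{coef}) and Proposition~\ref{key}(a), in each case the
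uniform distance from $\omega^{1/2}u$ to $V$ is at most
$e^{-10L}(1+\|u\|_\omega)\le\delta(\|u\|_\omega+\sigma)$. Applying Theorem~\ref{RIP} on
$V$, we obtain for any two such functions
\begin{equation}\label{discr}
|[u,u']-\<u,u'\>_\omega|\le C\delta(\|u\|_\omega+\sigma)(\|u'\|_\omega+\sigma).
\end{equation}
In particular, $[u]\le2\|u\|_\omega+\sigma$ and $\|u\|_\omega\le2[u]+\sigma$ if $\delta$
is small.

{\it Comparison of projections.} Let $R=R_p\le3$ be the value of
$\|Q_\Lambda h\|_\omega$ at the beginning of the stage. At any moment of the stage write
$$
f_k=w+r+v,\qquad r:=Q_{\Lambda_k}h,\quad v\in E(\Lambda_k).
$$
Then $\|r\|_\omega\le R$, $[f_k,v]=0$ and $\<r,v\>_\omega=0$. By (\ref{discr}),
$$
[v]^2=-[w,v]-[r,v]\le\sigma[v]+C\delta(R+\sigma)([v]+\sigma),
$$
and therefore
\begin{equation}\label{vsmall}
[v]+\|v\|_\omega\le C(\delta R+\sigma).
\end{equation}

{\it One stage.} At the beginning of the stage $[f_k]\le[w+r]\le2R+2\sigma$. If the
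stage has $M_0$ iterations, then (\ref{gain}) gives a moment $k$ with
$t\|f_k\|_\cD\le(2R+2\sigma)M_0^{-1/2}$. If it ends earlier, then
$\|f_k\|_\cD\le\sqrt2e^{-5L}$ at its end. Since $K'\le N$, in both cases there is $k$
with
$$
\sqrt{K'}\,\|f_k\|_\cD\le C(\delta R+\sigma).
$$
For this $k$ put $z:=\sum_{j/N\in S}\<r,e_{j/N}\>_\omega e_{j/N}$. This is a part of the
expansion of $\omega r$ in the basis $\cD_1$. So $\|z\|_\omega\le\|z\|\le R$, and
$\|\omega r-z\|\le\sigma$ by Proposition~\ref{key}(b). Also
$|[f_k,z]|\le\sqrt{K'}\|f_k\|_\cD\|z\|$. Now (\ref{discr}) and (\ref{vsmall}) give
\begin{align*}
\|z\|^2=\<r,z\>_\omega&\le|[f_k,z]|+(\sigma+[v])[z]+C\delta(R+\sigma)^2\\
&\le C(\delta R+\sigma)(R+\sigma)\le C\delta R^2+C\delta^{-1}\sigma^2.
\end{align*}

Write $1/\omega=1+X$. The next taper is $\omega'=1/(1+\Gamma X)$ with
$\Gamma=e^{ab/(5L)}\ge16$. Considering the cases $X\le1$ and $X>1$, we see that
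$\omega'\le2\omega^2+\omega/8$. Hence
$$
R_{p+1}^2\le\|r\|_{\omega'}^2\le2\|\omega r\|^2+R_p^2/8
\le(C\delta+1/8)R_p^2+C\delta^{-1}\sigma^2.
$$
We fix $\delta$ so small that this gives $R_{p+1}\le R_p/2+C\sigma$.

It follows that $R_{5L}\le3\cdot2^{-5L}+C\sigma\le C\sigma$. At the end of the last
stage, (\ref{om}) and (\ref{vsmall}) yield
$\|f-G\|_{\Omega^\eta}\le2\|w+r+v\|_\omega\le C\sigma$. Finally, $Ce^{-3L}\le\e$, and we
take the infimum over $h$.
\end{proof}

\subsection{Sparse channel recovery}

\begin{Corollary}
Under the assumptions of Theorem~\ref{T2}, with probability at least $1-1/N$ the
following holds for every channel $H\in\Sigma_K(\cD_\infty)$ and every noise
$W\in\bbC^m$. From the values $Y_j=H(\xi^j)+W_j$ the WOMP with a moving taper computes
$\hat H$ with
$$
\|H-\hat H\|_{\Omega^\eta}\le C\Big(\frac1m\sum_{j=1}^m|W_j|^2\Big)^{1/2}
+\e\max_\Omega|H|.
$$
\end{Corollary}

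\begin{proof}
As in \cite{MMRT}, let $f(n)$ be the average of the $Y_j$ with $\xi^j=n$, and let $f=H$
off the pilots. Since $m\le N$, the squared norm of $f-H$ is at most
$m^{-1}\sum_j|W_j|^2$ both in $L_2(\mu)$ and in $L_2(\mu_m)$. Apply Theorem~\ref{T2}
to $f$.
\end{proof}

\section{Recovery without a taper. Proof of Theorem \ref{T3}}
\label{No}

In this section $\cH=L_2(\Omega,\mu)$. We put
$\alpha:=\lfloor\rho/2\rfloor/\rho\in[1/3,1/2]$, so that $e_{\alpha/N}\in\cD_\rho$.

\subsection{The upper bound}

We claim that every $h\in\Sigma_K(\cD_\infty)$ can be written on $\Omega$ as
\begin{equation}\label{wiener}
h=\int_\bbT\varphi(x)e_x\,dx,\qquad\int_\bbT|\varphi|\le CK\|h\|.
\end{equation}
Let $\Phi$ be as in the proof of Proposition~\ref{key}. If $K^2>N/9$, take
$\varphi=\Phi$. Otherwise let $q:=\lfloor N/(3K)\rfloor$. By a result of Hal\'asz (see
\cite{LSV} for the sharp form) there is a polynomial $U$ of degree at most $q$ with
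$U(0)=1$, $U(1)=0$ and $|U|\le e^{2/q}$ on the unit circle. As in \cite{Kos}, multiply
its rotations by the frequencies $x_j$ of $h$:
$$
\prod_{j=1}^KU(ze^{-2\pi ix_j})=1-\sum_{1\le l\le N/3}\tau_lz^l.
$$
Then $h(n)=\sum_l\tau_lh(n+l)$, and $\sum_l|\tau_l|^2\le e^{4K/q}-1\le CK^2/N$ by
Parseval's identity. By the Cauchy--Schwarz inequality,
$\varphi(x)=\Phi(x)\sum_l\tau_le_x(l)$ gives (\ref{wiener}) for $n\le0.6N$. By symmetry
there is such a representation for $n\ge0.4N$. We glue the two with trapezoidal
cutoffs, whose Fourier transforms have bounded $L_1(\bbT)$ norms. The claim follows.

Now let $f=h+w$ with $\|w\|\le\|f\|$, and put $\Delta_k:=\|f_k\|^2-\|w\|^2$. From
$\|f_k\|^2=\<f_k,h\>+\<f_k,w\>$, (\ref{wiener}) and Lemma~\ref{basic} we get
$\Delta_k\le2|\<f_k,h\>|\le B\|f_k\|_\cD$ with $B:=CK\|f\|$. If $\Delta_M>0$, then
(\ref{gain}) gives $1/\Delta_{k+1}\ge1/\Delta_k+t^2/B^2$ for $k<M$. Thus
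$\Delta_M\le B^2/(t^2M)$, which proves (i).

\subsection{A sparse signal at the edge of the band}

Let $\theta_n:=2\pi\alpha n/N$ and
$s_n:=(\cos(\pi/4)-\cos(\theta_n+\pi/4))/2$. On $\Omega$ we have $s_n\in[0,1]$ and
$cn/N\le s_n\le Cn/N$. For an integer $q\ge1$ define
$$
h_q(n):=\left(\frac{\sin q\vartheta_n}{q\sin\vartheta_n}\right)^4,\qquad
\sin^2\vartheta_n=s_n.
$$
This is a polynomial of degree $2q-2$ in $s_n$, so $h_q\in\Sigma_{4q}(\cD_\rho)$. Also
\begin{equation}\label{spike}
h_q(0)=1,\qquad0\le h_q(n)\le\min\left(1,\,CN^2q^{-4}n^{-2}\right),
\end{equation}
and $h_q(n)\ge c$ for $n\le cN/q^2$.

We prove (ii). Take $q=\lfloor K/4\rfloor$ and $h:=h_q/\|h_q\|$. The bounds above give
$\|h\|_\cD\le\theta:=C/K$. Let $g_j:=e_{jl/N}$, $1\le j\le M$, where
$l:=\lfloor N/M\rfloor$. These elements are orthonormal. The coherence of $\cD_\rho$ is
at most $1-2\beta$ with $\beta=c\rho^{-2}$, and $|\<e_x,e_y\>|\le1/(2N|x-y|)$. So every
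other $g\in\cD_\rho$ satisfies
$$
\sum_j|\<g_j,g\>|\le1-2\beta+Cl^{-1}\ln(2M)\le1-\beta,
$$
provided that $c_\rho$ is small. Put $B:=3\theta/\beta$ and $f:=h+B\sum_jg_j$.

As long as only elements $g_j$ have been selected, the residual is $h$ plus a
combination of the $g_j$ with coefficients at most $B$ in modulus. An unselected
$g_j$ then has correlation at least $B-\theta$. An element outside the family has
correlation at most $\theta+B(1-\beta)=B-2\theta$. Hence the OMP spends its first $M$
iterations on $g_1,\dots,g_M$, and $\|f_M\|^2\ge1-M\theta^2$. Since
$\|f-h\|=B\sqrt M$, this proves (ii) for small $c_\rho$.

\subsection{A slow realization on one element}

We prove (iii) for $f=e_{\alpha/N}$ by keeping the algorithm inside $\cD_1$. Indices
$q$ run over $(-N/2,N/2]$, and distances between them are taken modulo $N$. For real
$u$ let
$$
D_u(q):=\<e_{q/N},e_{u/N}\>
=\frac{1-e^{-2\pi iu}}{2N}\left(1+i\cot\frac{\pi(q-u)}N\right),
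$$
extended by continuity. From this formula, for all $T>0$,
$$
|D_u(q)|\le\frac C{1+|q-u|},\quad
|D_u(q+1)-D_u(q)|\le\frac C{(1+|q-u|)^2},\quad
\Big|\sum_{|q-u|\le T}D_u(q)\Big|\le C.
$$
The coefficients of $f$ in the basis $\cD_1$ are $c_q=\overline{D_\alpha(q)}$, and
$|c_q|\ge c/(1+|q|)$. So the residual has norm at least $cM^{-1/2}$ after any
$M\le N/8$ elements of $\cD_1$ are selected.

Let $v(n)\in[0,1)$ be the van der Corput sequence. Any $2^j$ consecutive terms of it
have exactly one value in each dyadic interval of length $2^{-j}$. Select the $e_{q/N}$
in increasing order of the key $|q|(1+v(|q|))$. Let $T$ be the key of the next element;
during the first $N/8$ iterations $T\le N/4$. This element has correlation at least
$c/(1+T)$. Let $R$ be the set of unselected indices. It suffices to show that
\begin{equation}\label{flat}
\Big|\sum_{q\in R}c_qD_u(q)\Big|\le C/(1+T)\quad\text{for all }u.
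\end{equation}
We may assume $T\ge4$. Let $p_q$ be the number $2-T/|q|$ truncated to $[0,1]$, with
$p_0=0$, and split $\mathbf 1_R=p+(\mathbf 1_R-p)$.

The sequence $c_qp_q$ is bounded by $C/\max(T,|q|)$, and its differences are bounded by
$C/T^2$. In the sum $\sum_qc_qp_qD_u(q)$, the terms with $|q-u|>T$ therefore give
$O(1/T)$ by the Cauchy--Schwarz inequality. In the other terms we can replace $c_qp_q$
by its value at the index nearest to $u$, with total error $O(1/T)$. The resulting sum
is also $O(1/T)$.

The sequence $\mathbf 1_R-p$ is supported on $T/2\le|q|\le T$. Its sum over $2^j$
consecutive indices of one sign is at most $C(1+2^j\operatorname{osc}p)$ in modulus,
where the oscillation is taken over these indices. Using blocks with
$2^j\asymp\sqrt l$, we see that its sum over any $l$ consecutive indices is
$O(\sqrt l)$. On the support, the size and the variation of $c_q$ are $O(1/T)$. So the
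corresponding sums of $c_q(\mathbf 1_R(q)-p_q)$ are $O(\sqrt l/T)$. Summation by parts
against $D_u$, starting from the index nearest to $u$, gives the bound
$CT^{-1}\sum_ll^{-3/2}$. This proves (\ref{flat}) and (iii).

\subsection{A lower bound for all realizations}

Let $\mathbf u$ be the indicator of the point $0\in\Omega$. By (\ref{spike}), for a
suitable $q\le C\sqrt N$ we have $\|h_q-\mathbf u\|\le\|\mathbf u\|/10$. So (iv), with
$f=h_q$, follows from the next proposition. It says that no input can make the WOMP
find a small subspace close to $\mathbf u$.

\begin{Proposition}\label{never}
Let $N$ be large, $\ell:=\ln(N/t)$ and $1\le k\le N^{2/3}$. Let $\Lambda$ be the set
selected by $k$ iterations of the WOMP on an arbitrary input. Then
$$
\dist(\mathbf u,E(\Lambda))\ge\exp(-Ck^{3/2}\ell/N)\|\mathbf u\|.
$$
\end{Proposition}

\begin{proof}
Let $\Gamma_n$ be the Gram determinant of $(e_\lambda)_{\lambda\in\Lambda}$ in the
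unnormalized space $\ell_2(\{0,\dots,n-1\})$. We have $\|g\|_\cD\ge\|g\|/\sqrt N$ for
all $g$. So (\ref{new}) and Hadamard's inequality give $t^{2k}\le\Gamma_N\le N^k$.

A shift of the interval does not change the determinant. Deleting the point $0$ is a
rank-one change of the Gram matrix, and so for $n>k$
$$
\frac{\Gamma_{n-1}}{\Gamma_n}
=1-\max_{0\ne v\in E(\Lambda)}\frac{|v(0)|^2}{\sum_{0\le j<n}|v(j)|^2}.
$$
This ratio is nondecreasing in $n$. For $n=N$ it equals
$\dist(\mathbf u,E(\Lambda))^2/\|\mathbf u\|^2$. Put
$N':=N-\lfloor N/(2\sqrt k)\rfloor$. Then
$\Gamma_{N-1}/\Gamma_N\ge(\Gamma_{N'}/\Gamma_N)^{1/(N-N')}$, and it suffices to prove
\begin{equation}\label{goal}
\Gamma_{N'}\ge e^{-Ck\ell}.
\end{equation}

Expand the $e_\lambda$ in the orthonormal basis $n^{-1/2}e_y$, where $y$ runs over a
lattice $y_0+\frac1n\bbZ$ in $\bbT$ at distance at least $N^{-3}$ from $\Lambda$. The
Cauchy--Binet formula and the Cauchy determinant give
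\begin{equation}\label{CB}
\Gamma_n=n^{-k}\prod_{\lambda\in\Lambda}|1-e^{2\pi in(\lambda-y_0)}|^2
\sum_Y\mathcal C(\Lambda,Y)^2.
\end{equation}
Here $Y$ runs over the $k$-point subsets of the lattice and, with
$\varrho(x,y):=|e^{2\pi ix}-e^{2\pi iy}|$,
$$
\mathcal C(\Lambda,Y):=\frac{\prod_{\{\lambda,\lambda'\}\subset\Lambda}
\varrho(\lambda,\lambda')\prod_{\{y,y'\}\subset Y}\varrho(y,y')}
{\prod_{\lambda\in\Lambda,\,y\in Y}\varrho(\lambda,y)}.
$$
Let $r:=1-(t/N)^{10}$. On real measures on $\bbT$ consider the Hilbert seminorm
$$
\|\nu\|_*^2:=-\iint\ln|1-re^{2\pi i(x-y)}|\,d\nu(x)\,d\nu(y)
=\sum_{j\ge1}\frac{r^j}j|\hat\nu(j)|^2.
$$
A unit point mass has squared seminorm $10\ell$. For $|x-y|\ge(t/N)^3$ the kernel is
$-\ln\varrho(x,y)+O(N^{-10})$. Hence, by (\ref{sep}), the counting measures
$\nu_\Lambda$, $\nu_Y$ satisfy
\begin{equation}\label{energy}
-2\ln\mathcal C(\Lambda,Y)=\|\nu_\Lambda-\nu_Y\|_*^2+O(k\ell).
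\end{equation}
For $n=N$ the sum in (\ref{CB}) has at most $N^k$ terms. Since $\Gamma_N\ge t^{2k}$,
some subset $Y$ of a lattice of step $1/N$ satisfies
$\|\nu_\Lambda-\nu_Y\|_*^2\le Ck\ell$.

We now move $Y$ to a lattice of step $1/N'\le2/N$ with a uniformly random offset.
Round each point to the nearest lattice point. Only two neighbors at distance $1/N$ can
collide, and a given pair does so with probability $1-N'/N\le1/(2\sqrt k)$. So there is
an offset with at most $\sqrt k$ collisions for which the new lattice is at distance
at least $N^{-3}$ from $\Lambda$. Let $\nu'$ be the image of $\nu_Y$.

The measure $\nu_Y-\nu'$ is the derivative of a function $g$ with $|g|\le2$ and
$\int|g|\le k/N$. Thus the terms with $j\le N$ contribute at most
$CN\int|g|^2\le Ck$ to $\|\nu_Y-\nu'\|_*^2$. By discrete orthogonality, the sum of
$|\hat\nu_Y(j)|^2+|\hat\nu'(j)|^2$ over any $N$ consecutive $j$ is at most $CNk$. So the
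terms with $j>N$ contribute at most $Ck\ell$.

Finally, move the at most $\sqrt k$ duplicate points to free points of the new lattice.
This changes the measure by at most $2\sqrt k\sqrt{10\ell}$ in the seminorm. By the
triangle inequality, the resulting $k$-point set $Y'$ satisfies
$\|\nu_\Lambda-\nu_{Y'}\|_*^2\le Ck\ell$. Keeping only the term $Y'$ in (\ref{CB}) with
$n=N'$ and using (\ref{energy}), we obtain (\ref{goal}).
\end{proof}

\section{Discussion}
\label{Disc}

{\bf Some known results.}
The proofs of Lebesgue-type inequalities in \cite{Z}, \cite{LT}, \cite{MMRT} use the
fact that unselected elements of the clean signal stay away from the span of the
selected ones. This fails for $\cD_\rho$, and Theorem~\ref{T1} does not claim that the
true elements are ever selected. Earlier guarantees for greedy methods with this
dictionary assume separated frequencies (\cite{FL}, \cite{DB}, \cite{EW},
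\cite{MMRT}), or assume access to a near-best sparse projection (\cite{DNW}). Windows
are a classical remedy for spectral leakage, and they are combined with a greedy method
in \cite{EW}. The rate $M^{-1/2}$ in terms of the atomic norm is well known
(\cite{BCDD}, \cite{MRM}). Part (i) of Theorem~\ref{T3} only combines that argument
with (\ref{wiener}).

Recovery without separation by specially designed algorithms goes back to \cite{CKPS};
see \cite{CCSW} and \cite{ZhR} for recent sample bounds, and \cite{Ost} for denoising by
convex programming. These results control the error on the whole observation window,
and so they are not directly comparable with Theorem~\ref{T2}. They do not concern the
WOMP.

{\bf Comment on the technique.}
Identity (\ref{repr}) is the reproducing property of extremal functions, familiar from
the theory of Bergman spaces \cite{Hed}. The volume argument in Lemma~\ref{dens} is in
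the spirit of \cite{LS}. The second half of that lemma follows the classical way of
proving interpolation theorems under a density condition, see \cite{Beu}.

{\bf Open questions.}
We did not optimize the powers of $L$. We do not know whether Theorem~\ref{T2} holds
with a fixed taper. For the untapered OMP ($t=1$) and clean signals, the number of
iterations needed to halve the residual lies between $K^{4/3}(\ln K)^{-2/3}$ and $K^2$
in order, and its exact growth is open. So is the rate of convergence of the untapered
OMP on one exponential off the grid, since part (iii) of Theorem~\ref{T3} requires
small $t$.

\end{document}
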